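\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\rmd}{\,\mathrm{d}}
\allowdisplaybreaks

\title{Minimax and Bayes Optimal Treatment Choice with Only Two Moments:\\ A Sharp Threshold for the Gaussian Benchmark}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal experiments for treatment choice are usually derived from a Gaussian limit. We ask whether the Gaussian risk can be guaranteed when nothing is known about the outcomes except bounds on their variances. If risk is the expected $k$th power of regret, every Gaussian risk function is attainable, uniformly over all such distributions, if and only if $k\ge2$. This follows from a finite-sample comparison. Every rule for binary outcomes extends to unbounded outcomes with bounded second moments, and its risk grows by a factor of at most $\max\{1,2^{2-k}\}$, which is best possible. For $k\ge2$ we thereby obtain exactly minimax and exactly Bayes optimal experiments, among all adaptive experiments and for every sample size. They combine Neyman allocation with a new choice rule. For ordinary regret ($k=1$), rare events are harder than Gaussian noise, and neither the minimax nor the Bayes Gaussian constant is attainable. In this case we find the exact minimax probability of misidentification for small effects: it is $\frac12(1-m^2)^T$ when the standardized effect is at least $m$ and the sample size $T$ satisfies $2Tm^2\le1$.
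\end{abstract}

\section{Introduction}
An experimenter samples two treatments, possibly adaptively, and then decides how to treat a population \citep{Manski2004}. \citet{Kato2025} studies this problem in a fixed exponential family. His conclusion is that Neyman allocation, followed by a comparison of sample means, is asymptotically minimax and Bayes optimal, with the constants of the Gaussian model. He stresses that the worst case ranges over all means and not only over local ones.

The shape of the outcome distribution is still held fixed in that analysis. For outcomes such as revenue or medical cost, much of the variance may come from events that occur only a few times in the experiment, or not at all. The central limit theorem is not uniform over such distributions. This study determines when the Gaussian conclusions survive a worst case over shapes, and which procedure delivers them.

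Section~\ref{sec:design} defines our experiment and Section~\ref{sec:models} the benchmark models. Sections~\ref{sec:lower} and~\ref{sec:upper} give the lower and upper bounds, and Section~\ref{sec:linear} treats ordinary regret. Proofs are in the appendices.

\subsection{Setup}
The potential outcomes $(Y_{1,t},Y_{0,t})$, $t=1,\dots,T$, are i.i.d.\ with law $P$. The average treatment effect is $\tau(P)=\E_P[Y_1-Y_0]$. Fix known constants $\sigma_1,\sigma_0>0$ and put $\sigma=\sigma_1+\sigma_0$. We use two classes:
\[
\calS=\{P:\E_P[Y_d^2]\le\sigma_d^2,\ d=1,0\},\qquad
\calV=\{P:\mathrm{Var}_P(Y_d)\le\sigma_d^2,\ d=1,0\}.
\]
Our finite-sample results concern $\calS$. The asymptotic results extend to the larger class $\calV$, in which the means are unrestricted.

\paragraph{Adaptive experiment.}
In round $t$, an experiment $\delta$ selects $D_t\in\{1,0\}$ using the past observations and an independent random seed, and observes $Y_t=Y_{D_t,t}$. After round $T$ it chooses the share $\hat a\in[0,1]$ of the population that will receive treatment $1$.

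\paragraph{Regret.}
Let $\err(a,\tau)$ equal $1-a$ if $\tau\ge0$ and $a$ if $\tau<0$. This is the share given the wrong treatment, so the regret is $|\tau|\,\err(\hat a,\tau)$. For $k\ge1$, the risk is
\[
R_k(\delta,P)=|\tau(P)|^k\,\E_P\big[\err(\hat a,\tau(P))^k\big].
\]
For $k=1$ this is the usual simple regret, and $\hat a$ can be read as the probability of recommending treatment $1$. For $k=2$ it is the mean square regret of \citet{Kitagawa2022}. The \emph{risk profile} of $\delta$ is its worst case at each standardized effect:
\[
\rho_\delta(\theta)=\sigma^{-k}\sup\{R_k(\delta,P):P\in\calS,\ \tau(P)=\sigma\theta\},\qquad \theta\in[-1,1].
\]
The minimax criterion is $\sup_\theta\rho_\delta(\theta)$. The Bayes criterion is $\int\rho_\delta\rmd H$, where $H$ is a prior on the effect. All other features of $P$ are thus treated in the worst case. Integrals of suprema are upper integrals.

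\paragraph{Notation.}
$N$ is a standard normal variable, with density $\varphi$ and distribution function $\Phi$. Under $\bbP_\theta$, the signs $\xi=(\xi_1,\dots,\xi_T)\in\{-1,1\}^T$ are i.i.d.\ with mean $\theta$. A \emph{binary rule} is a map $g:\{-1,1\}^T\to[0,1]$, and a \emph{Gaussian rule} is a measurable map $\gamma:\R\to[0,1]$. Their risk functions are
\[
b_g(\theta)=|\theta|^k\,\E_\theta\big[\err(g(\xi),\theta)^k\big],\qquad
r_\gamma(h)=|h|^k\,\E\big[\err(\gamma(h+N),h)^k\big].
\]

\subsection{Contributions}
Let $C_k=\max\{1,2^{2-k}\}$. Our central result is the following pair of statements, valid for every $T$:
\begin{align*}
\text{(Lower bound)}\quad&\text{for every experiment $\delta$ there is a binary rule $g$ with }\rho_\delta\ge b_g,\\
\text{(Upper bound)}\quad&\text{for every binary rule $g$ there is an experiment $\delta$ with }\rho_\delta\le C_k\,b_g.
\end{align*}
The inequalities hold at all effects simultaneously, and $C_k$ cannot be reduced. For $k\ge2$, unbounded outcomes in $\calS$ are therefore exactly as hard as outcomes with the two values $\pm\sigma_d$. This yields the exact minimax and Bayes optimal experiments (Corollary~\ref{cor:exact}).

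Second, we show that all continuous Gaussian rules can be matched uniformly over $\calV$ if and only if $k\ge2$ (Theorem~\ref{thm:threshold}). The new choice rule matters here. For $k=2$ it attains the Gaussian minimax constant, about $0.12$. The Gaussian minimax rule applied to the difference in means has a constant of at least $1$.

Third, for $k=1$ we find the exact minimax probability of misidentification at small effects (Theorem~\ref{thm:error}). The minimax regret constant is $1/\sqrt{8e}\approx0.214$ when the magnitude of the effect is known, against $0.170$ in the Gaussian model. When the magnitude is unknown, we show that the constant lies between $0.214$ and $0.234$, but we do not determine it.

\section{Literature review}
\paragraph{Neyman allocation.}
\citet{Adusumilli2022} proves that Neyman allocation is minimax among adaptive experiments in the Gaussian limit. Our lower bounds use his observation that the arms are equally informative when their means move in proportion to $\sigma_1$ and $-\sigma_0$. \citet{Kato2025} treats estimated variances and smooth priors. He states the minimax constant as $\Phi(-1)$. The expression being maximized there is $h\Phi(-h)$, whose maximum is about $0.170$, at $h\approx0.75$, and we use the latter value. Allocation by second moments, as in Section~\ref{sec:design}, is the form of Neyman allocation used with inverse probability weighting \citep{Dai2023}.

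\paragraph{Treatment choice.}
For bounded outcomes, \citet{Schlag2006} and \citet{Stoye2009} obtain exact minimax regret rules by replacing each outcome with a coin toss of the same mean. Binary laws are also least favorable for estimating a bounded mean \citep{Hodges1950}. No such coin exists for an unbounded outcome, and our upper bound supplies a substitute. \citet{Hirano2009} develop the local asymptotic theory. \citet{Kitagawa2022} derive the logistic minimax rule for mean square regret in the Gaussian model, together with local asymptotic versions.

\paragraph{Inference with two moments.}
\citet{Catoni2012} and \citet{Lee2022} estimate a mean with the Gaussian leading constant as the error probability tends to zero. \citet{vanParys2026} identify least favorable pairs for the error exponent, and \citet{Nishiyama2020} shows that two-point laws minimize the Hellinger distance given means and variances. Those results control the logarithm of a small error probability. Regret is governed by error probabilities of order one, so we need comparisons of the risk itself. The rare-event laws in our lower bound also appear in work on tails of sums, such as \citet{Li2024}.

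\paragraph{Tools.}
The second moment of a multilinear polynomial depends on only two moments of its independent inputs. This fact is familiar from invariance principles \citep{Mossel2010}. We combine it with the representation of power means as mixtures of harmonic means, which comes from the theory of operator means \citep{Kubo1980}. We also use the median of means \citep[see][]{Devroye2016}.

\section{The extended Neyman experiment}\label{sec:design}
Given a binary rule $g$, we define an experiment $\delta[g]$.

\subsection{Treatment allocation phase}
Assign each subject independently to treatment $d$ with probability $\sigma_d/\sigma$. Record the score $Z_t=Y_t/\sigma_1$ if $D_t=1$, and $Z_t=-Y_t/\sigma_0$ if $D_t=0$. Under $P\in\calS$, the scores are i.i.d.\ and
\begin{equation}\label{eq:score}
\E[Z_t]=\theta=\tau(P)/\sigma,\qquad \E[Z_t^2]\le1.
\end{equation}
A \emph{Neyman experiment} uses this allocation and chooses $\hat a$ as a function of $Z=(Z_1,\dots,Z_T)$.

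\subsection{Treatment choice phase}
For $u:\{-1,1\}^T\to\R$, define its multilinear extension
\[
L[u](z)=\sum_{\xi\in\{-1,1\}^T}u(\xi)\prod_{t=1}^T\frac{1+\xi_tz_t}2,\qquad z\in\R^T.
\]
If all $|z_t|\le1$, this is the average of $u$ over coin tosses with means $z_t$. Otherwise some weights are negative, and $L[g]$ need not be a share. We turn it into one by setting
\begin{equation}\label{eq:rule}
\hat a=\frac{A(Z)^{1/k}}{A(Z)^{1/k}+B(Z)^{1/k}}.
\end{equation}
For $1\le k\le2$, we take $A=C_kL[g]^2$ and $B=C_k(1-L[g])^2$. For $k>2$, we use the following lemma.

\begin{lemma}\label{lem:rep}
Let $k\ge2$. For $s>0$ and $a\in[0,1]$, put
\[
u_s(a)=\frac{sa^{k-1}}{sa^{k-1}+(1-a)^{k-1}}.
\]
There is a probability measure $\nu$ on $(0,\infty)$ such that, for all $a\in[0,1]$,
\begin{equation}\label{eq:rep}
a^k=\int\frac{u_s(a)^2}s\,\nu(\mathrm ds),\qquad (1-a)^k=\int(1-u_s(a))^2\,\nu(\mathrm ds),
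\end{equation}
and such that every measurable function $w:(0,\infty)\to\R$ satisfies
\begin{equation}\label{eq:feas}
\Big(\int\frac{w(s)^2}s\,\nu(\mathrm ds)\Big)^{1/k}+\Big(\int(1-w(s))^2\,\nu(\mathrm ds)\Big)^{1/k}\ge1.
\end{equation}
\end{lemma}

For $k>2$, the experiment $\delta[g]$ uses \eqref{eq:rule} with
\[
A=\int\frac{L[u_s\circ g]^2}s\,\nu(\mathrm ds),\qquad B=\int\big(1-L[u_s\circ g]\big)^2\,\nu(\mathrm ds).
\]
The optimal binary rules below depend only on the number $j$ of positive signs. For such functions, $L$ can be evaluated in $O(T^2)$ operations by applying $u_j\leftarrow\frac{1-z_t}2u_j+\frac{1+z_t}2u_{j+1}$ for $t=1,\dots,T$.

\section{Outcome models}\label{sec:models}
For a law $Q$ on $\R$ with mean $\theta$, let $P_Q$ be the law of $(\sigma_1Z,-\sigma_0Z)$ with $Z\sim Q$. Its effect is $\sigma\theta$. We use three families.
\begin{itemize}
\item \textbf{Binary model:} $Q$ is supported on $\{-1,1\}$. Then $P_Q\in\calS$.
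\item \textbf{Gaussian model:} $Q=\mathcal N(\theta,1)$. Then $P_Q\in\calV$.
\item \textbf{Rare-event model:} for $0<|\theta|<1$, $Q$ has mass $\theta^2$ at $1/\theta$ and mass $1-\theta^2$ at $0$. Then $P_Q\in\calS$.
\end{itemize}
The first two have logistic minimax rules. For $k>1$, $0<m<1$ and $c>0$, let
\[
g_m(\xi)=\bigg[1+\Big(\frac{1-m}{1+m}\Big)^{\sum_t\xi_t/(k-1)}\bigg]^{-1},\qquad
\gamma_c(x)=\big[1+e^{-2cx/(k-1)}\big]^{-1}.
\]

\begin{proposition}\label{prop:bench}
Let $k>1$ and $p>0$. Then
\begin{align*}
\inf_g\sup_\theta b_g(\theta)&=v_{k,T}:=\max_{0<m<1}b_{g_m}(m),\\
\inf_\gamma\sup_h|h|^p\,\E\big[\err(\gamma(h+N),h)^k\big]&=\kappa(p,k):=\max_{c>0}c^p\,\E\big[(1-\gamma_c(c+N))^k\big].
\end{align*}
The infima are attained by $g_{m^*}$ and $\gamma_{c^*}$, where $m^*$ and $c^*$ are maximizers.
\end{proposition}

The Gaussian case $p=k=2$ is due to \citet{Kitagawa2022}, with $\kappa(2,2)\approx0.12$. Bayes risks will be expressed through
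\begin{equation}\label{eq:M}
M_k(x,y)=\min_{0\le a\le1}\{x(1-a)^k+ya^k\}=\big(x^{-1/(k-1)}+y^{-1/(k-1)}\big)^{-(k-1)},
\end{equation}
which is zero if $xy=0$. The minimizer satisfies $a/(1-a)=(x/y)^{1/(k-1)}$.

\section{Lower bounds}\label{sec:lower}
\subsection{Reduction to Neyman experiments}
\begin{lemma}\label{lem:reduce}
For every experiment $\delta$, there is a function $a_\delta:\R^T\to[0,1]$ such that, for every $k\ge1$ and every law $Q$ with mean $\theta$,
\[
\E_{P_Q}\big[\err(\hat a,\theta)^k\big]\ge\E_{Q^{\otimes T}}\big[\err(a_\delta(Z),\theta)^k\big].
\]
The Neyman experiment with choice rule $a_\delta$ has risk profile at most $\rho_\delta$.
\end{lemma}

Neyman allocation is thus exactly optimal over $\calS$ under both criteria, for every $k\ge1$. What remains is to find the choice rule and the value.

\subsection{Minimax and Bayes lower bounds}
The following bounds hold at every effect, so they apply to both criteria.

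\begin{theorem}\label{thm:lower}
Let $k\ge1$ and $T\ge1$, and let $\delta$ be any experiment.
\begin{enumerate}
\item[(i)] There is a binary rule $g$ with $\rho_\delta\ge b_g$ on $[-1,1]$.
\item[(ii)] There is a Gaussian rule $\gamma$ such that $(\sqrt T/\sigma)^kR_k(\delta,P_Q)\ge r_\gamma(h)$ for all $h\in\R$, where $Q=\mathcal N(h/\sqrt T,1)$.
\item[(iii)] For $0<m<1$, we have $\frac12\{\rho_\delta(m)+\rho_\delta(-m)\}\ge(m/2)^k(1-m^2)^T$.
\end{enumerate}
\end{theorem}

\subsection{Approach to the proof}
Under $P_Q$, sampling either arm reveals one draw from $Q$, so the allocation has no effect on what is learned. The three bounds come from the three models of Section~\ref{sec:models}. In the last one, a sample of zeros carries no information about the sign of the effect.

\section{Upper bounds and optimality}\label{sec:upper}
Write $\bar k=\max\{k,2\}$.

\subsection{The finite-sample upper bound and exact optimality}
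\begin{theorem}[Comparison with binary outcomes]\label{thm:compare}
Let $k\ge1$ and $T\ge1$, and let $g$ be a binary rule. If $Z_1,\dots,Z_T$ are independent with mean $\theta$ and second moment at most one, then the share \eqref{eq:rule} satisfies
\begin{equation}\label{eq:compare}
\E[\hat a^k]\le C_k\,\E_\theta\big[g(\xi)^{\bar k}\big],\qquad
\E[(1-\hat a)^k]\le C_k\,\E_\theta\big[(1-g(\xi))^{\bar k}\big].
\end{equation}
In particular, $\rho_{\delta[g]}\le C_kb_g$. For every $C<C_k$, there are $T$ and $g$ such that no experiment has $\rho_\delta\le Cb_g$.
\end{theorem}

\begin{corollary}[Exact minimax and Bayes optimality]\label{cor:exact}
Let $k\ge2$ and $T\ge1$. Then
\[
\min_\delta\sup_{P\in\calS}R_k(\delta,P)=\sigma^kv_{k,T},
\]
and $\delta[g_{m^*}]$ attains the minimum. For any prior $H$ on $[-1,1]$, put $H_\pm(\xi)=\int\max\{\pm\theta,0\}^k\,\bbP_\theta(\xi)\rmd H(\theta)$. Then
\[
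\min_\delta\int\rho_\delta\rmd H=\sum_\xi M_k\big(H_+(\xi),H_-(\xi)\big).
\]
This minimum is attained by $\delta[g]$, where $g(\xi)$ is a minimizer in \eqref{eq:M} for $(H_+(\xi),H_-(\xi))$.
\end{corollary}

\subsection{The uniform upper bound and asymptotic optimality}
We turn to $\calV$. Given $P$ and $T$, write $h=\sqrt T\,\tau(P)/\sigma$.

\begin{theorem}[The threshold $k=2$]\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item[(i)] Let $k\ge1$, and let $\gamma$ be a continuous Gaussian rule. There are nonadaptive experiments $\delta_T$, with allocation ratios tending to $\sigma_d/\sigma$, and numbers $\eta_T\to0$, such that for all large $T$ and all $P\in\calV$,
\[
(\sqrt T/\sigma)^kR_k(\delta_T,P)\le C_k|h|^k\,\E\big[\err(\gamma(h+N),h)^{\bar k}\big]+\frac{\eta_T}{1+h^2}.
\]
For $k\ge2$, the first term on the right is $r_\gamma(h)$.
\item[(ii)] Let $1\le k<2$. There is a continuous Gaussian rule $\gamma$ such that every sequence of experiments satisfies
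\[
\liminf_{T\to\infty}\ \sup_{P\in\calS}\big\{(\sqrt T/\sigma)^kR_k(\delta_T,P)-r_\gamma(h)\big\}>0.
\]
\end{enumerate}
\end{theorem}

Let $\pi$ be a prior density for $\tau$ that is bounded and continuous at zero. Define the optimal worst-case and average risks
\[
W_{k,T}=\inf_\delta\sup_{P\in\calV}R_k(\delta,P),\qquad
W^\pi_{k,T}=\inf_\delta\int\sup_{P\in\calV:\,\tau(P)=\tau}R_k(\delta,P)\,\pi(\tau)\rmd\tau.
\]

\begin{corollary}[Asymptotic minimax and Bayes optimality]\label{cor:asym}
Let $k\ge2$ and $\psi(x)=\E[\max\{x+N,0\}^k]$. As $T\to\infty$,
\[
T^{k/2}W_{k,T}\to\sigma^k\kappa(k,k),\qquad
T^{(k+1)/2}W^\pi_{k,T}\to\sigma^{k+1}\pi(0)\int M_k\big(\psi(x),\psi(-x)\big)\rmd x.
\]
Both limits are those of the Gaussian model.
\end{corollary}

\begin{remark}
Applying $\gamma$ to the difference in means does not achieve this. Let $Q$ be the law of $(h+1/c)/\sqrt T-c\sqrt T\,I$, where $I$ is Bernoulli with mean $1/(c^2T)$. Then $P_Q\in\calV$. With sample sizes in the Neyman ratio, the standardized difference in means converges in law to $h+1/c-c\,\mathrm{Poisson}(c^{-2})$. Take $h=c-\sqrt c$. If $\gamma$ is continuous and $\gamma(-\infty)=0$, the limiting normalized risk is at least $(1-o(1))c^{k-2}$ as $c\to\infty$. The worst-case constant is therefore at least $1$ for $k=2$, and infinite for $k>2$.
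\end{remark}

\subsection{Approach to the proof}
The square of a multilinear function has its largest expectation, subject to \eqref{eq:score}, in the binary model. We therefore write the two losses $g^k$ and $(1-g)^k$ as mixtures of squares, and extend each squared function to $\R^T$. The difficulty is that the two extended losses must be achieved by a single share at every $z\in\R^T$. Inequality \eqref{eq:feas} guarantees this.

\section{On the ordinary regret}\label{sec:linear}
Let $k=1$. The minimax probability of misidentification at standardized effects of at least $m\in(0,1)$ is
\[
e_T(m)=\inf_\delta\ \sup\big\{\E_P[\err(\hat a,\tau(P))]:P\in\calS,\ |\tau(P)|\ge\sigma m\big\}.
\]
By Lemma~\ref{lem:reduce} and the Neyman--Pearson lemma, $e_T(m)$ is at least the error probability of the majority rule $g$ under $\bbP_m$. By \eqref{eq:compare}, the single experiment $\delta[g]$ is then within a factor $2$ of $e_T(m)$ for all $m$ simultaneously. For small effects we have the exact value, and the rare-event model is least favorable.

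\begin{theorem}[Exact minimax probability of misidentification]\label{thm:error}
If $2Tm^2\le1$, then
\[
e_T(m)=\tfrac12(1-m^2)^T,
\]
and a Neyman experiment attains this value.
\end{theorem}

The optimal rule updates two nonnegative numbers after each observation, and each serves as a bound on one type of error. The condition $2Tm^2\le1$ enters because it makes every mixture of two particular Student densities unimodal. This range contains the effect that is asymptotically worst for regret, as part (i) below shows.

\begin{corollary}\label{cor:linear}
Let $k=1$.
\begin{enumerate}
\item[(i)] If the experiment may depend on the magnitude of the effect, then
\[
\lim_{T\to\infty}\sqrt T\sup_{0<m<1}\inf_\delta\max\{\rho_\delta(m),\rho_\delta(-m)\}=\frac1{\sqrt{8e}}.
\]
\item[(ii)] Every limit point of $\sqrt T\,W_{1,T}/\sigma$ lies in $[1/\sqrt{8e},\,2\kappa(1,2)]$.
\item[(iii)] $\liminf_T T\,W^\pi_{1,T}\ge\sigma^2\pi(0)\int|h|\max\{\frac12e^{-h^2},\Phi(-|h|)\}\rmd h$. The integral is strictly larger than the Gaussian value $1/2$.
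\end{enumerate}
\end{corollary}

Numerically, $2\kappa(1,2)\approx0.234$. These results do not conflict with asymptotic optimality in a fixed exponential family, because the rare-event laws change with $T$.

\section{Conclusion}
Whether the Gaussian benchmark holds without assumptions on the shape of the outcome distribution depends on the loss. For mean square regret and all higher powers, it does, and binary outcomes are least favorable over $\calS$ at every sample size. For lower powers, rare events make some Gaussian risk functions unattainable. All our procedures require known bounds $\sigma_1$ and $\sigma_0$. We conjecture that the lower endpoint in Corollary~\ref{cor:linear}(ii) is the minimax constant for ordinary regret, but we have not proved this.

\appendix

\section{Proof of the lower bounds}
\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Given $z\in\R^T$, run $\delta$ on the potential outcomes $(\sigma_1z_t,-\sigma_0z_t)$, and let $a_\delta(z)$ be the average of its output over the random seed. The inequality is Jensen's inequality for the convex function $\err(\cdot,\theta)^k$.

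Now let $P\in\calS$, and let $Q$ be the law of the score under $P$. By \eqref{eq:score}, $P_Q$ belongs to $\calS$ and has the same effect as $P$. The risk of the Neyman experiment at $P$ is therefore at most $R_k(\delta,P_Q)\le\sigma^k\rho_\delta(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (i), let $g$ be the restriction of $a_\delta$ to $\{-1,1\}^T$, and use the binary model.

For (ii), let $\gamma(x)$ be the conditional mean of $a_\delta(Z)$ given $T^{-1/2}\sum_tZ_t=x$ in the Gaussian model. It does not depend on $\theta$, by sufficiency. Apply Jensen's inequality.

For (iii), use the rare-event model with $\theta=\pm m$. In both cases $Z=0$ has probability $(1-m^2)^T$, and $a_\delta(0)^k+(1-a_\delta(0))^k\ge2^{1-k}$.
\end{proof}

\section{Preliminaries for the upper bounds}
\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Put $r=1/(k-1)\in(0,1]$ and
\[
f(x)=\min_{0\le a\le1}\{xa^k+(1-a)^k\}=(1+x^{-r})^{-1/r},\qquad x>0.
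\]
With principal branches, $f$ extends analytically to $\mathbb C\setminus(-\infty,0]$. If $\arg x\in(0,\pi)$, then $x^{-r}$ has argument in $(-r\pi,0)$. Since $r\le1$, the same is true of $1+x^{-r}$. Hence $\arg f(x)\in(0,\pi)$.

We use the representation of complete Bernstein functions \citep[Theorem~6.2]{Schilling2012}. It states that a nonnegative function on $(0,\infty)$, with an analytic extension to $\mathbb C\setminus(-\infty,0]$ that preserves the upper half-plane, has the form $\alpha+\beta x+\int x(x+s)^{-1}\nu(\mathrm ds)$. Here $\alpha,\beta\ge0$ and $\nu$ is a measure on $(0,\infty)$. Because $f(0+)=0$ and $f(\infty)=1$, we obtain
\[
f(x)=\int\frac x{x+s}\,\nu(\mathrm ds)
\]
with $\nu$ a probability measure.

Each $a\in(0,1)$ is the minimizer defining $f(x)$ at $x=x(a):=((1-a)/a)^{k-1}$. At that point, $f'(x)=a^k$, $f(x)-xf'(x)=(1-a)^k$ and $u_s(a)=s/(x+s)$. On the other hand,
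\[
f'(x)=\int\frac s{(x+s)^2}\,\nu(\mathrm ds),\qquad f(x)-xf'(x)=\int\frac{x^2}{(x+s)^2}\,\nu(\mathrm ds).
\]
This proves \eqref{eq:rep} on $(0,1)$. Letting $a\uparrow1$ gives $\int s^{-1}\nu(\mathrm ds)=1$ by monotone convergence, so \eqref{eq:rep} also holds at $a=0$ and $a=1$.

Let $A$ and $B$ be the two integrals in \eqref{eq:feas}. For every real $w$, we have $(x/s)w^2+(1-w)^2\ge x/(x+s)$. Therefore $xA+B\ge f(x)$ for all $x>0$. If $A^{1/k}+B^{1/k}<1$, there is an $a\in(0,1)$ with $A<a^k$ and $B<(1-a)^k$. Then $xA+B<f(x)$ at $x=x(a)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:square}
Let $Z_1,\dots,Z_T$ be independent with mean $\theta$ and second moment at most one. Then $\E[L[u](Z)^2]\le\E_\theta[u(\xi)^2]$ for every $u:\{-1,1\}^T\to\R$.
\end{lemma}
\begin{proof}
Take $\xi$ independent of $Z$, and replace $Z_t$ by $\xi_t$ one coordinate at a time. Given the other coordinates, $L[u]$ has the form $\alpha+\beta z_t$, and
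\[
\E[(\alpha+\beta Z_t)^2]\le\alpha^2+2\alpha\beta\theta+\beta^2=\E_\theta[(\alpha+\beta\xi_t)^2].
\]
After the last replacement, $L[u](\xi)=u(\xi)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
By \eqref{eq:M}, $g_m$ is Bayes for the uniform prior on $\{m,-m\}$. Its risk function is even, so its Bayes risk is $b_{g_m}(m)$. This is a lower bound on the minimax risk. It is positive and tends to zero as $m\to0$. It also tends to zero as $m\to1$, by comparison with the rule $(1+\xi_1)/2$. Hence it has an interior maximizer $m^*$.

The function $(m,\theta)\mapsto b_{g_m}(\theta)$ is smooth on $(0,1)^2$, and for fixed $\theta$ it is minimized at $m=\theta$. Its $m$-derivative thus vanishes on the diagonal. Its derivative along the diagonal vanishes at $m^*$, so its $\theta$-derivative vanishes at $(m^*,m^*)$. It remains to show that $b_{g_m}$ is log-concave on $(0,1)$. Then $\theta=m^*$ maximizes the risk of $g_{m^*}$, which is therefore minimax.

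We use the known fact that binomial averaging preserves log-concavity, and include its proof. The value $c_j$ of $(1-g_m)^k$ at $j$ positive signs is a power of a logistic function of $j$, so it is log-concave on $\mathbb Z$. Let $G(q)=\E[c_{\mathrm{Bin}(T,q)}]$. If $T=1$, then $G$ is affine. If $T\ge2$, put $d_i=\E[c_{i+\mathrm{Bin}(T-2,q)}]$. This sequence is log-concave, being a convolution of log-concave sequences. With $\Delta_1=d_1-d_0$ and $\Delta_2=d_2-2d_1+d_0$,
\[
G=d_0+2q\Delta_1+q^2\Delta_2,\qquad G'=T(\Delta_1+q\Delta_2),\qquad G''=T(T-1)\Delta_2.
\]
Hence $(G'/T)^2-GG''/(T(T-1))=d_1^2-d_0d_2\ge0$, which gives $GG''\le(G')^2$. So $b_{g_m}(\theta)=\theta^kG((1+\theta)/2)$ is log-concave.

The Gaussian case follows the same steps. The rule $\gamma_c$ is Bayes for the uniform prior on $\{c,-c\}$. Its Bayes risk is at most $c^p\Phi(-c)$, so there is an interior maximizer $c^*$. Its risk on $h>0$ is $h^p$ times a convolution of two log-concave functions, and is therefore log-concave.
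\end{proof}

\section{Proof of the finite-sample upper bound}
\begin{proof}[Proof of Theorem~\ref{thm:compare}]
We first check that $A^{1/k}+B^{1/k}\ge1$ on all of $\R^T$. For $k>2$, this is \eqref{eq:feas} with $w(s)=L[u_s\circ g](z)$. For $k\le2$, convexity of $|\cdot|^{2/k}$ gives
\[
|L[g]|^{2/k}+|1-L[g]|^{2/k}\ge2^{1-2/k}=C_k^{-1/k}.
\]
It follows that $\hat a$ is well defined, with $\hat a^k\le A(Z)$ and $(1-\hat a)^k\le B(Z)$.

Note that $1-L[u]=L[1-u]$. For $k\le2$, Lemma~\ref{lem:square} gives \eqref{eq:compare} directly. For $k>2$, Tonelli's theorem, Lemma~\ref{lem:square} and \eqref{eq:rep} give
\begin{align*}
\E[A(Z)]&\le\E_\theta\int\frac{u_s(g(\xi))^2}s\,\nu(\mathrm ds)=\E_\theta[g(\xi)^k],\\
\E[B(Z)]&\le\E_\theta\int\big(1-u_s(g(\xi))\big)^2\,\nu(\mathrm ds)=\E_\theta[(1-g(\xi))^k].
\end{align*}
Since $\bar k\ge k$, \eqref{eq:score} and \eqref{eq:compare} imply $\rho_{\delta[g]}\le C_kb_g$.

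For sharpness when $k<2$, take $T=1$ and $g(\xi)=(1+\xi_1)/2$, so that $b_g(\pm m)=m^k(1-m)/2$. If $\rho_\delta\le Cb_g$, Theorem~\ref{thm:lower}(iii) gives $C\ge2^{1-k}(1+m)$. Let $m\to1$. When $k\ge2$, take $g=g_{m^*}$. By Theorem~\ref{thm:lower}(i), every experiment has $\sup\rho_\delta\ge v_{k,T}=\sup b_g>0$, so $C\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Here $C_k=1$. By Theorems~\ref{thm:lower}(i) and~\ref{thm:compare}, both optimal values equal their binary counterparts, and $\delta[g]$ is optimal whenever $g$ is. The minimax value is given by Proposition~\ref{prop:bench}. For the Bayes value, minimize
\[
\int b_g\rmd H=\sum_\xi\big\{H_+(\xi)(1-g(\xi))^k+H_-(\xi)g(\xi)^k\big\}
\]
term by term.
\end{proof}

\section{Proof of the asymptotic results}
\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
We remove the unknown baseline by taking differences within blocks. Form $n=\lfloor\sqrt T\rfloor$ blocks, each with $n_d=\lfloor T\sigma_d/(\sigma n)\rfloor$ subjects on treatment $d$, and ignore the $o(T)$ remaining subjects. Let $X_i$ be the difference in means in block $i$, multiplied by $\sqrt{T/n}/\sigma$. Under $P\in\calV$, the $X_i$ are i.i.d.\ with mean $h/\sqrt n$ and variance at most
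\[
V_T=\frac T{n\sigma^2}\Big(\frac{\sigma_1^2}{n_1}+\frac{\sigma_0^2}{n_0}\Big)\to1.
\]

\emph{Moderate effects.} Fix $\Lambda\ge1$. Put $s_T^2=V_T+4\Lambda^2/n$ and $Z_i=X_i/s_T$. Let $\tilde a$ be the share \eqref{eq:rule} computed from $Z_1,\dots,Z_n$ and the binary rule $g(\xi)=\gamma(n^{-1/2}\sum_i\xi_i)$. If $|h|\le2\Lambda$, then $\E[Z_i^2]\le1$, so \eqref{eq:compare} applies with $\theta=h/(s_T\sqrt n)$. Along any sequence $h_T\to h$, the sum $n^{-1/2}\sum_i\xi_i$ converges in law to $h+N$. Since $\gamma$ is bounded and continuous,
\[
\E_P[\err(\tilde a,h)^k]\le C_k\,\E\big[\err(\gamma(h+N),h)^{\bar k}\big]+o(1),
\]
uniformly over $P\in\calV$ with $|h|\le2\Lambda$.

\emph{Large effects.} Fix an integer $j$ with $2j>k+2$, and form $2j-1$ disjoint groups of $\lfloor n/(2j-1)\rfloor$ blocks. In each group, $\sqrt n$ times the average of the $X_i$ has mean $h$, and its variance is at most $4j$ for large $T$. Let $\hat h$ be the median of these estimates. If $|\hat h-h|\ge x$, then at least $j$ of them are at distance $x$ or more from $h$. Chebyshev's inequality and independence give
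\[
\bbP(|\hat h-h|\ge x)\le Kx^{-2j},\qquad K=\tbinom{2j-1}j(4j)^j.
\]
Set $\hat a=1$ if $\hat h>\Lambda$, set $\hat a=0$ if $\hat h<-\Lambda$, and set $\hat a=\tilde a$ otherwise.

For $|h|\le2\Lambda$, this overrides $\tilde a$ in the wrong direction with probability at most $K\Lambda^{-2j}$. For $|h|>2\Lambda$, the regret is zero unless $|\hat h-h|\ge|h|/2$, so the normalized risk is at most $4^jK|h|^{k-2j}$. In both cases, $1+h^2$ times the excess over the claimed main term is at most $K'\Lambda^{k+2-2j}+o(1)$, uniformly in $P$. Here $K'$ depends only on $j$ and $k$. Letting $\Lambda=\Lambda_T\to\infty$ slowly enough completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
For $c>0$, let $\gamma(x)=\frac12\{1+\tanh(2cx/k)\}$. Uniformly in $y\in\R$,
\[
(1-\tanh y)^k=1-ky+\tfrac12k(k-1)y^2+O(|y|^3).
\]
Substituting $y=2c(c+N)/k$ gives
\[
r_\gamma(\pm c)=(c/2)^k\big\{1-2c^2/k+O(c^3)\big\}\qquad(c\to0).
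\]
Since $2/k>1$, we can fix $c$ such that $r_\gamma(\pm c)<(c/2)^ke^{-c^2}$. Apply Theorem~\ref{thm:lower}(iii) with $m=c/\sqrt T$. The larger of the worst-case normalized risks at $h=\pm c$ is at least $(c/2)^k(1-c^2/T)^T$, which tends to $(c/2)^ke^{-c^2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asym}]
The minimax limit follows from Theorem~\ref{thm:lower}(ii), Proposition~\ref{prop:bench}, and Theorem~\ref{thm:threshold}(i) applied to $\gamma_{c^*}$.

For the Bayes limit, substitute $\tau=\sigma h/\sqrt T$, and put
\[
\psi_T^\pm(x)=\int_0^\infty h^k\varphi(x\mp h)\,\pi(\pm\sigma h/\sqrt T)\rmd h.
\]
Theorem~\ref{thm:lower}(ii) and \eqref{eq:M} give $(\sqrt T/\sigma)^{k+1}W^\pi_{k,T}\ge\int M_k(\psi_T^+,\psi_T^-)\rmd x$. Since $\psi_T^\pm(x)\to\pi(0)\psi(\pm x)$, Fatou's lemma yields the lower bound.

Conversely, let $\gamma(x)$ be the minimizer in \eqref{eq:M} for $(\psi(x),\psi(-x))$. This rule is continuous, and
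\[
\int r_\gamma(h)\rmd h=\int M_k(\psi(x),\psi(-x))\rmd x\le\int\psi(-|x|)\rmd x<\infty.
\]
Integrate the bound of Theorem~\ref{thm:threshold}(i) against $\pi(\sigma h/\sqrt T)$, and use dominated convergence.
\end{proof}

\section{Proofs for the ordinary regret}
Fix $m\in(0,1)$, and define
\[
q_\pm(x)=\frac{1\mp2mx+x^2}{1-m^2},\qquad
\calC_n=\big\{(w_+,w_-)\in[0,\infty)^2:\ w_+q_+(x)^n+w_-q_-(x)^n\ge1\ \ \forall x\in\R\big\}.
\]
We will show that each pair in $\calC_n$ bounds the two error probabilities of some rule that uses $n$ scores, provided $2nm^2\le1$.

Let $n\ge1$ and $w\in\calC_n$. The function $w_+q_+^n+w_-q_-^n$ is strictly convex, and its minimizer $d$ lies in $[-m,m]$. After observing a score $z$, update $w$ to
\begin{equation}\label{eq:update}
\tilde w_\pm(z)=w_\pm\,q_\pm(d)\,\lambda_\pm(z)^2,\qquad
\lambda_\pm(z)=1+\frac{q_\pm'(d)}{2q_\pm(d)}(z-d).
\end{equation}

\begin{lemma}\label{lem:step}
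\leavevmode
\begin{enumerate}
\item[(i)] If $\E[Z^2]\le1$ and $\pm\E[Z]\ge m$, then $\E[\tilde w_\pm(Z)]\le w_\pm$.
\item[(ii)] If $n=1$ or $2nm^2\le1$, then $\tilde w(z)\in\calC_{n-1}$ for every $z\in\R$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By symmetry, consider the plus sign. We have
\[
\lambda_+(z)=\frac{(1-md)-(m-d)z}{1-2md+d^2}.
\]
Since $(1-md)(m-d)\ge0$, the mean square of the numerator is at most
\[
(1-md)^2-2m(1-md)(m-d)+(m-d)^2=(1-m^2)(1-2md+d^2).
\]
Hence $\E[\lambda_+(Z)^2]\le1/q_+(d)$.

(ii) Put $\alpha_\pm=w_\pm q_\pm(d)^n$ and $\alpha=\alpha_++\alpha_-$. Then $\alpha\ge1$, because $w\in\calC_n$. The first-order condition for $d$ is
\begin{equation}\label{eq:foc}
\sum_\pm\alpha_\pm\,q_\pm'(d)/q_\pm(d)=0.
\end{equation}
It implies $\sum_\pm\alpha_\pm\lambda_\pm(z)=\alpha$ for every $z$. By the Cauchy--Schwarz inequality,
\[
\sum_\pm\tilde w_\pm(z)\,q_\pm(x)^{n-1}
=\sum_\pm\alpha_\pm\lambda_\pm(z)^2\Big(\frac{q_\pm(x)}{q_\pm(d)}\Big)^{n-1}\ge\frac{\alpha^2}{F(x)},
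\qquad F(x)=\sum_\pm\alpha_\pm\Big(\frac{q_\pm(d)}{q_\pm(x)}\Big)^{n-1}.
\]
We have $F(d)=\alpha$, so it suffices to show that $d$ maximizes $F$. This is immediate if $n=1$ or if one of $w_\pm$ is zero.

Otherwise $n\ge2$, $m^2\le1/4$ and $|d|<m$, and \eqref{eq:foc} gives $F'(d)=0$. Note that $q_\pm(x)$ is proportional to $1-m^2+(m\mp x)^2$. Thus $F$ increases on $(-\infty,-m]$ and decreases on $[m,\infty)$. On $(-m,m)$, the derivative $F'(x)$ has the sign of
\[
J(x)=J_0+\chi(m-x)-\chi(m+x),\qquad \chi(y)=\log y-n\log(1-m^2+y^2),
\]
for a constant $J_0$. The function $y/(1-m^2+y^2)$ is concave for $0\le y\le\sqrt{3(1-m^2)}$, and this interval contains $(0,2m)$. Therefore
\[
\chi'(y)=\frac1y-\frac{2ny}{1-m^2+y^2}
\]
is convex on $(0,2m)$, and
\[
-J'(x)=\chi'(m-x)+\chi'(m+x)\ge2\chi'(m)=\frac{2(1-2nm^2)}m\ge0.
\]
So $J$ is nonincreasing and vanishes at $d$. Hence $F$ is nondecreasing to the left of $d$ and nonincreasing to the right of it.
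\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
The lower bound is Theorem~\ref{thm:lower}(iii) with $k=1$.

For the upper bound, use Neyman allocation and start from $w_+=w_-=\frac12(1-m^2)^T$. This pair belongs to $\calC_T$, because convexity gives
\[
\tfrac12(1-2mx+x^2)^T+\tfrac12(1+2mx+x^2)^T\ge(1+x^2)^T\ge1.
\]
Apply \eqref{eq:update} to $Z_1,\dots,Z_T$ in turn, with $n=T,\dots,1$. By Lemma~\ref{lem:step}(ii), the final pair $(U_+,U_-)$ lies in $\calC_0$, which means $U_++U_-\ge1$. Choose $\hat a=U_-/(U_++U_-)$. Then $1-\hat a\le U_+$ and $\hat a\le U_-$.

If $\theta\ge m$, applying Lemma~\ref{lem:step}(i) conditionally at each step gives $\E[U_+]\le\frac12(1-m^2)^T$. If $\theta\le-m$, the same bound holds for $\E[U_-]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
(i) Theorem~\ref{thm:lower}(iii) with $m^2=1/(2T)$ gives the lower bound. For the upper bound, put $h=m\sqrt T$. If $h^2\le1/2$, Theorem~\ref{thm:error} bounds the normalized regret by $\frac12he^{-h^2}\le1/\sqrt{8e}$.

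If $h^2>1/2$, let $n=\max\{1,\lfloor1/(2m^2)\rfloor\}\le T$. Apply Lemma~\ref{lem:step}(ii) to $w_\pm=\frac12(1-m^2)^n$, for which $d=0$. It shows that
\[
\tfrac12(1-m^2)^{n-1}\big((1-y)^2,(1+y)^2\big)\in\calC_{n-1}\qquad\text{for every }y\in\R.
\]
Let $\bar Z$ be the average of the first $T-n+1$ scores. When $\theta=\pm m$, its variance is at most $V=(1-m^2)/(T-n+1)$. Take $y=m\bar Z/(m^2+V)$, so that $\E[(1\mp y)^2]\le V/(m^2+V)$. Starting from the displayed pair, process the remaining $n-1$ scores as in the preceding proof. Both error probabilities are at most
\[
\frac{(1-m^2)^n}{2\{1+(T-n)m^2\}}.
\]
Fix $\varepsilon\in(0,1/2)$. For $m>\varepsilon$, this bound is $O(1/T)$ uniformly in $m$. For $m\le\varepsilon$, we have $\frac12-\varepsilon^2\le nm^2\le\frac12$, so the normalized regret is at most
\[
\frac{e^{-1/2+\varepsilon^2}}2\cdot\frac h{1/2+h^2}\le\frac{e^{\varepsilon^2}}{\sqrt{8e}}.
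\]
Let $T\to\infty$ and then $\varepsilon\to0$.

(ii) The lower bound follows from (i), since $\calS\subset\calV$. For the upper bound, apply Theorem~\ref{thm:threshold}(i) with $k=1$ to the rule that attains $\kappa(1,2)$ in Proposition~\ref{prop:bench}.

(iii) Fix $h>0$ and $T>h^2$, and consider the sum of the worst-case normalized regrets at $h$ and $-h$. It is at least $2h\Phi(-h)$, by Theorem~\ref{thm:lower}(ii) and the Neyman--Pearson lemma. It is also at least $h(1-h^2/T)^T$, by Theorem~\ref{thm:lower}(iii). Multiply by $\min_\pm\pi(\pm\sigma h/\sqrt T)$, integrate over $0<h<\sqrt T$, and apply Fatou's lemma. Finally, $\int|h|\Phi(-|h|)\rmd h=1/2$, and at $h^2=1/2$ we have $\frac12e^{-h^2}>0.3>\Phi(-|h|)$. This gives the strict inequality.
\end{proof}

\end{document}
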